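# How many particles does multi-pass Bayesian estimation need? A sharp threshold for smooth log-concave likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-pass Bayesian estimation (MBE) weakens a prior by updating repeatedly on the same data, refitting a simple distribution to posterior particles after each pass. It has been conjectured that the iteration converges to a fixed point determined mostly by the data. We study this question with finitely many particles. We assume that the particles are independent, the fit is a product of Gaussians, and the negative log-likelihood has a minimizer and a bounded positive definite Hessian.

The iteration then converges almost surely to a point mass. That point is the maximum likelihood estimate (MLE) with probability one or zero, according as an explicit series diverges or converges. The series depends only on the numbers of particles, and not on the data, the prior or the dimension. In particular, $2j$ particles at pass $j$ suffice, while $(2-\epsilon)j$ do not.

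For a fixed number $N$ of particles and a Lipschitz Hessian, we find the law of the limit point as $N\to\infty$. Let $\lambda$ be the smallest eigenvalue of the observed information, scaled to have unit diagonal. If $\lambda>1/2$, the limit behaves like one draw from the data cloning posterior with $2N$ clones. If $\lambda<1/2$, then for an open set of priors its error has exact order $N^{-\lambda}$, with a leading term that depends on the prior.

**Keywords** Multi-pass Bayesian estimation · Data cloning · Moment matching · Maximum likelihood estimation · Model collapse

## 1 Introduction

One way to protect an inference against a poorly chosen prior is to count the data more than once. Data cloning does this by raising the likelihood to a power $k$, and the resulting posterior concentrates at the MLE as $k$ grows (Lele et al 2007). Lei et al (2023) proposed MBE as a cheaper incremental alternative. Each pass samples an ordinary posterior, fits a product of univariate distributions to the sample by moment matching, and uses the fit as the next prior.

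Lei et al proved a convergence theorem for exact Bayesian updates. For moment matching, their default operator, they conjectured convergence to a fixed point that depends mostly on the data. A finite sample creates a particular difficulty here. Every refit loses a little variance by chance, and the variance controls how far the next pass can move. The iteration may therefore stop before it has forgotten the prior.

We determine exactly when this happens, for independent particles, Gaussian marginals and smooth strictly log-concave likelihoods. Convergence to a point mass holds for every schedule of sample sizes $N_j$ (Theorem 1). Whether that point is the MLE is decided by a criterion involving only the schedule (Theorem 2), and the critical linear schedule is $N_j=2j$ (Corollary 1). With a fixed sample size, the MLE is thus missed almost surely. Under one further smoothness condition, Theorem 3 gives the asymptotic law of the error and shows that it has a phase transition in the correlation between parameters.

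Reweighting and refitting also underlie several optimization methods. Carrillo et al (2022) analyse an infinite-particle version for quadratic and one-dimensional convex objectives. Andrieu et al (2024) treat general objectives with exact integrals and prescribed variances. Hu et al (2007) give sufficient conditions for a modified scheme with growing samples. The infinite-particle update is an EM step (Dayan and Hinton 1997), but results on Monte Carlo EM (Fort and Moulines 2003) concern limits inside the parameter space, whereas ours have zero variance.

The chance loss of variance is known as diversity loss in estimation of distribution algorithms (Shapiro 2006), and as model collapse in recursive training (Shumailov et al 2024). The closest sharp results we know concern refitting without a likelihood. There a Gaussian collapses exactly when $\sum_j1/N_j=\infty$ (Ott 2026), and Turgeman and Tirer (2026) give a criterion when real data are mixed in. Ferbach et al (2024) study retraining with selection at the population level. In our setting the variance vanishes for every schedule, and the question is whether the mean arrives first.

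Section 2 defines the iteration and couples its variances to chi-square variables. Section 3 proves the theorems, Sect. 4 gives examples, and Sect. 5 concludes. Two lemmas are proved in the appendices.

## 2 Multi-pass estimation with finitely many particles

### 2.1 The update operator

Let $\ell=e^{-f}$ be the likelihood on $\mathbb R^d$. The prior is $p_0=\mathcal N(m_0,C_0)$, with $C_0$ diagonal and positive definite. Fix integers $N_j\ge2$. Pass $j=0,1,\dots$ draws $\theta^{(1)},\dots,\theta^{(N_j)}$ independently from $q_j\propto p_j\ell$. It returns $p_{j+1}=\mathcal N(m_{j+1},C_{j+1})$, where $C_{j+1}=\operatorname{diag}(c_{j+1,i})$ and

$$m_{j+1}=\frac1{N_j}\sum_l\theta^{(l)},\qquad c_{j+1,i}=\frac1{N_j}\sum_l\big(\theta^{(l)}_i-m_{j+1,i}\big)^2 .$$

This is the operator of Lei et al (2023, Sects. 2.1 and 4.5.2) with Gaussian marginals, and with independent draws in place of MCMC output. The *exact iteration*, written $N=\infty$, uses the true marginal moments of $q_j$.

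We assume (A1) throughout, and (A2) where stated.

- **(A1)** The function $f$ is $C^2$, has a minimizer $\theta_{ML}$, and satisfies $0\prec\nabla^2f(\theta)\preceq LI$ for all $\theta$.
- **(A2)** The Hessian $\nabla^2f$ is Lipschitz.

The iteration commutes with shifting and rescaling coordinates. We may therefore take $\theta_{ML}=0$ and $f(0)=0$, and assume that $H=\nabla^2f(0)$ has unit diagonal. Its smallest eigenvalue is $\lambda\in(0,1]$, with eigenspace $E_\lambda$. The letter $K$ denotes constants that depend only on $f$.

### 2.2 Estimates for one pass

Let $\mathbb E_j$ and $\mathbb P_j$ denote conditioning on the passes before $j$. Write $a_j$ and $S_j$ for the mean and covariance of $q_j$, and put

$$s_j=\operatorname{tr}C_j,\quad g_j=\int\nabla f\,dq_j,\quad \varepsilon_j=m_{j+1}-a_j,\quad M_j=\sum_{k<j}\varepsilon_k,\quad V_{j,i}=\frac{c_{j+1,i}}{S_{j,ii}}.$$

Integration by parts and the inequality of Brascamp and Lieb (1976) give

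$$a_j=m_j-C_jg_j,\qquad S_j\preceq\int(C_j^{-1}+\nabla^2f)^{-1}dq_j\preceq C_j.\tag{1}$$

Log-concave laws have universally bounded kurtosis (Lovász and Vempala 2007). Hence

$$\mathbb E_j\varepsilon_j=0,\quad \mathbb E_j|\varepsilon_j|^2\le \frac{s_j}{N_j},\quad \mathbb E_jV_{j,i}=1-\frac1{N_j},\quad \mathbb E_j(V_{j,i}-1)^2\le\frac K{N_j}.\tag{2}$$

It follows that

$$\mathbb E_js_{j+1}\le s_j-\frac{s_j}{N_j}-\frac12(s_j-\operatorname{tr}S_j),\qquad \mathbb E_n\sum_{k\ge n}\frac{s_k}{N_k}\le s_n.\tag{3}$$

Finally, $|g_j|\le L(|a_j|+\sqrt{s_j})$. Together with (1), this gives

$$|g_j|\le2L\big(|m_j|+\sqrt{s_j}\big)\quad\text{when }Ls_j\le1/2.\tag{4}$$

### 2.3 The effective number of passes

Let $W_j\sim\chi^2_{N_j-1}/N_j$ be independent, and put

$$\Pi_0=1,\qquad \Pi_j=W_0W_1\cdots W_{j-1}.$$

We call $\sum_j\Pi_j$ the *effective number of passes*; Sect. 4.1 explains the name. By Kolmogorov's zero-one law, it is either almost surely finite or almost surely infinite. These products control the variances even when the likelihood is not Gaussian.

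**Lemma 1** *Fix a coordinate $i$. The particles of pass $j$ can be written as $\theta_i^{(l)}=T_j(\xi_{j,l})$. Here the $\xi_{j,l}$ are independent standard normals, independent of earlier passes. The map $T_j$ is determined by earlier passes, and*

$$(c_{j,i}^{-1}+L)^{-1/2}\le T_j'\le c_{j,i}^{1/2}.\tag{5}$$

*Take $W_j$ to be the sample variance of the $\xi_{j,l}$. Then there are random $h_j\in[0,L]$ such that*

$$c_{j+1,i}=\frac{W_jc_{j,i}}{1+h_jc_{j,i}},\qquad c_{j,i}=\frac{\Pi_j}{c_{0,i}^{-1}+\sum_{k<j}h_k\Pi_k}.\tag{6}$$

*Proof* The $i$th marginal of $q_j$ is proportional to $e^{-f_i}\,\mathcal N(m_{j,i},c_{j,i})$, where $e^{-f_i}$ is the integral of $e^{-f}$ over the other coordinates under $p_j$. Prékopa's theorem gives $f_i''\ge0$. Also, $f_i''$ is a conditional mean of $\partial_i^2f$ minus a conditional variance, so $f_i''\le L$.

We use Caffarelli's contraction theorem in one dimension (Caffarelli 2000; Chewi and Pooladian 2023). It states that the increasing map from $e^{-u}$ to $e^{-v}$ is $\sqrt{A/B}$-Lipschitz whenever $u''\le A$ and $v''\ge B>0$. Let $T_j$ be the increasing map from $\mathcal N(0,1)$ to the marginal. Applying the theorem to $T_j$ and its inverse gives (5). Put $\xi_{j,l}=T_j^{-1}(\theta_i^{(l)})$.

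Since

$$c_{j+1,i}=\frac1{2N_j^2}\sum_{l,l'}\big(T_j(\xi_{j,l})-T_j(\xi_{j,l'})\big)^2,$$

(5) gives the first identity in (6). That identity reads $\Pi_{j+1}/c_{j+1,i}=\Pi_j/c_{j,i}+h_j\Pi_j$, which gives the second. □

## 3 Theoretical analysis

### 3.1 Convergence to a point mass

Every point mass is a fixed point of the operator. The following result thus proves the convergence part of the conjecture in our setting.

**Theorem 1** *Assume (A1). For every schedule, almost surely $C_j\to0$ and $m_j$ converges to a point $\theta_\infty$. Moreover, $\partial_if(\theta_\infty)=0$ for every $i$ with $\sum_jc_{j,i}=\infty$.*

*Proof* By (2) and (3), almost surely $s_j$ and $M_j$ converge, $\sum_js_j/N_j<\infty$, and $s_j-\operatorname{tr}S_j\to0$.

We first show that the marginal likelihood nearly increases. Put $F_j=F(p_j)$, where

$$F(p)=-\log\int e^{-f}dp=\min_\nu\Big\{\int f\,d\nu+\mathrm{KL}(\nu\|p)\Big\}\ge0.$$

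Let $\sigma_i^2=S_{j,ii}$ and $\tilde p=\mathcal N(a_j,\operatorname{diag}\sigma_i^2)$. The function $\log(\tilde p/p_j)$ has the same mean under $q_j$ and $\tilde p$. Taking $\nu=q_j$ therefore gives the EM inequality

$$F(\tilde p)\le F_j-\mathrm{KL}(\tilde p\|p_j)\le F_j-\tfrac12g_j^\top C_jg_j.$$

To account for sampling, let $\nu(dz)\propto e^{-f(a_j+\sigma z)}\mathcal N(dz;0,I)$, with products of vectors taken coordinatewise. Put $v_i=\sigma_i(\sqrt{V_{j,i}}-1)$. Using $\nu$ in the variational formula for $F_{j+1}$, in standardized coordinates, gives

$$F_{j+1}\le F(\tilde p)+\int\Big(\langle\nabla f(a_j+\sigma z),\varepsilon_j+vz\rangle+L|\varepsilon_j|^2+L|vz|^2\Big)\nu(dz).$$

By (2), $|\mathbb E_jv_i|\le K\sigma_i/N_j$ and $\mathbb E_jv_i^2\le K\sigma_i^2/N_j$. Let $\tilde g$ be the mean of $\nabla f(a_j+\sigma z)$ under $\nu$. Since $|\nabla f|^2\le2Lf$, we have $|\tilde g|^2\le2LF(\tilde p)\le2LF_j$.

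Under $\nu$, the variable $z_i$ has mean $-\sigma_i\tilde g_i$ and variance at most one, and $\partial_if$ has variance at most $L^2s_j$. Thus

$$\Big|\int z_i\,\partial_if\,d\nu\Big|\le\sqrt{s_j}\,(|\tilde g|^2+L),\qquad\int z_i^2\,d\nu\le1+s_j|\tilde g|^2.$$

Combining these bounds,

$$\mathbb E_jF_{j+1}\le F_j-\tfrac12g_j^\top C_jg_j+K(1+s_j)\frac{s_j}{N_j}(1+F_j).$$

The coefficient of $1+F_j$ is almost surely summable. By the theorem of Robbins and Siegmund (1971), $F_j$ converges almost surely and

$$\sum_jg_j^\top C_jg_j<\infty.\tag{7}$$

The rest of the argument is pathwise. Since $f$ is coercive and $C_j$ and $F_j$ are bounded, $m_j$ is bounded. Also $a_j-m_j\to0$ by (7). Hence all $q_j$ give mass at least $1/2$ to one ball, on which $\nabla^2f\succeq\mu I$ for some $\mu>0$. By (1),

$$c_{j,i}-S_{j,ii}\ge\frac{\mu c_{j,i}^2}{2(1+\mu c_{j,i})},$$

so $C_j\to0$. Consequently $f(m_j)$ converges, $g_j-\nabla f(m_j)\to0$, and $m_{j+1}-m_j\to0$.

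Let $x$ be a limit point of $m_j$, and put $\mathcal I=\{i:\partial_if(x)=0\}$. Suppose that $m_j\not\to x$. For small $r>0$ there are then arbitrarily late stretches of the path that start arbitrarily near $x$ and end at their first exit from the ball $B(x,r)$. Along a subsequence, their endpoints converge to some $y$ with $|y-x|=r$.

If $r$ is small, there is $\delta>0$ such that $|g_{j,i}|\ge\delta$ on all late stretches for $i\notin\mathcal I$. On such a stretch, coordinate $i$ moves by at most $\delta^{-1}\sum c_{j,i}g_{j,i}^2$ plus the size of an increment of $M$. Both tend to zero. So $y-x$ is supported on $\mathcal I$, and $\langle\nabla f(x),y-x\rangle=0$. Strict convexity gives $f(y)>f(x)$, contradicting the convergence of $f(m_j)$.

Thus $m_j$ converges. The last assertion follows from (7). □

The proof also applies to the exact iteration, with $\varepsilon_j=0$ and $V_{j,i}=1$. There (5) gives $1/c_{j+1,i}\le1/c_{j,i}+L$, so the exact iteration converges to the MLE.

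### 3.2 When the limit is the MLE

We first bound the movement after pass $n$. Put

$$\Lambda_n=\sum_{k\ge n}s_k,\qquad U_n=\sup_{k\ge n}\big(|M_k-M_n|+\sqrt{s_k}\big).$$

By (2), (3) and Doob's inequalities,

$$\mathbb P_n(U_n>x\sqrt{s_n})\le8/x^2.\tag{8}$$

Suppose that $\Lambda_n\le1/(4L)$. By (4), each partial sum $D$ of $\sum_{k\ge n}|C_kg_k|$ satisfies $D\le2L\Lambda_n(|m_n|+U_n+D)$. Hence

$$|\theta_\infty-m_n-(M_\infty-M_n)|\le4L\Lambda_n(|m_n|+U_n).\tag{9}$$

**Theorem 2** *Assume (A1). For every schedule and every product Gaussian prior,*

$$\mathbb P(\theta_\infty=\theta_{ML})=\mathbb P\Big(\sum_j\Pi_j=\infty\Big)\in\{0,1\}.$$

*Proof* Suppose first that the series diverges almost surely. Fix $i$, and put $Q_j=c_{0,i}^{-1}+L\sum_{k<j}\Pi_k$. By (6), $Lc_{j,i}\ge\log(Q_{j+1}/Q_j)$, so $\sum_jc_{j,i}=\infty$. This holds for every $i$, and Theorem 1 gives $\theta_\infty=\theta_{ML}$.

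Now suppose that the series converges almost surely. By (6), $c_{j,i}\le c_{0,i}\Pi_j$ in each coordinate, so $\Lambda_n\downarrow0$. Also $\sum_j1/N_j=\infty$. Otherwise $\mathbb E\Pi_j$ would have a positive limit and the martingale $\Pi_j/\mathbb E\Pi_j$ would be bounded in $L^2$. Then $\Pi_j$ would have a positive limit with positive probability.

Let $A_n=\{\theta_\infty=0,\ \Lambda_n\le\eta\}$, where $\eta\le1/(8L)$. We show that for small $\eta$,

$$\mathbb P_n(A_n)\le3/4\quad\text{for every }n.\tag{10}$$

This suffices, by a device familiar from Pemantle (1990). Indeed, the events $A_n$ increase to $\{\theta_\infty=0\}$, so $\mathbb P_n(A_k)\le3/4$ for all $n\ge k$. Lévy's zero-one law then gives $\mathbb P(A_k)=0$.

On $A_n$, (9) gives $|m_n|\le3U_n$, and then

$$|m_n+M_\infty-M_n|\le16L\eta U_n.\tag{11}$$

Choose $i$ with $c:=c_{n,i}\ge s_n/d$, and apply Lemma 1 to this coordinate. Let $\bar\xi_k$ be the sample mean of the $\xi_{k,l}$, and put

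$$w_k=\sqrt{c\,\Pi_k/\Pi_n},\qquad M^\circ=\sum_{k\ge n}w_k\bar\xi_k.$$

Thus $M^\circ$ is the movement that would occur with a constant likelihood.

As long as $\sum_{l=n}^ks_l\le\eta$, (5) and (6) give $(1-L\eta)w_k\le T_k'\le w_k$. The Gaussian Poincaré inequality then gives

$$\mathbb E_k(\varepsilon_{k,i}-w_k\bar\xi_k)^2\le L^2\eta^2w_k^2/N_k.$$

Since $\mathbb E_n\sum_kw_k^2/N_k\le c$, the sum of these martingale differences, stopped when the condition fails, has second moment at most $L^2\eta^2c$. On $A_n$ it is never stopped. With (8) and (11), we obtain

$$\mathbb P_n(A_n)\le\mathbb P_n\big(|m_{n,i}+M^\circ|\le\sqrt{\eta c}\big)+K\eta.$$

Gaussian sample means and variances are independent. Given the past and all the $W_k$, the variable $M^\circ$ is therefore $\mathcal N(0,cv)$, where $v=\sum_{k\ge n}\Pi_k/(\Pi_nN_k)$.

Let $n'$ be the first index with $\sum_{k=n}^{n'}1/N_k\ge1/100$. For $n\le k\le n'$, the mean of $\Pi_k/\Pi_n$ is at least $0.99$. Dividing by this mean gives a martingale with variance at most $e^{0.04}-1$. By Doob's inequality, that martingale stays above $1/2$ with probability at least $1/2$, in which case $v\ge1/400$. Therefore

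$$\mathbb P_n(A_n)\le\tfrac12+20\sqrt\eta+K\eta,$$

which proves (10). □

**Corollary 1** *Assume (A1). If $N_j\ge2j$ for all large $j$, then $\theta_\infty=\theta_{ML}$ almost surely. If $\limsup_jN_j/j<2$, then $\theta_\infty\ne\theta_{ML}$ almost surely.*

*Proof* Let $\psi$ be the digamma function. Then

$$\mathbb E\log W_j=\psi\Big(\frac{N_j-1}2\Big)-\log\frac{N_j}2=-\frac2{N_j}+O(N_j^{-2}).$$

In the first case, $\mathbb E\log\Pi_j\ge-\log j-O(1)$. Jensen's inequality gives $\sum_{j=n}^{2n-1}\Pi_j\ge\kappa e^{X_n}$ for a constant $\kappa>0$, where $X_n$ is the centred average of $\log\Pi_j$ over the block. The variable $X_n$ is a sum of independent log-concave variables, so $\mathbb P(X_n\ge0)\ge1/e$ (Lovász and Vempala 2007). The block sums therefore do not tend to zero in probability, and the series diverges.

In the second case, fix $u\in(0,1/2)$. Convexity of the log-gamma function and the bound $\psi(x)\le\log x-1/(2x)$ give

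$$\frac1u\log\mathbb EW_j^u\le\psi\Big(\frac{N_j-1}2+u\Big)-\log\frac{N_j}2\le-\frac{2-2u}{N_j}.$$

The nonnegative martingale $\Pi_j^u/\mathbb E\Pi_j^u$ is almost surely bounded. Hence $\Pi_j=O\big(\exp\{-(2-2u)\sum_{k<j}1/N_k\}\big)$, which is summable for small $u$. □

### 3.3 The limit with a fixed number of particles

Now take $N_j\equiv N$. We describe the error $\theta_\infty-\theta_{ML}$, which is almost surely nonzero by Corollary 1. Write $m_j^\infty$ for the means of the exact iteration started from the same prior.

**Theorem 3** *Assume (A1) and (A2), fix the prior, and put $\alpha=\min(\lambda,1/2)$. As $N\to\infty$,*

$$N^\alpha(\theta_\infty-\theta_{ML})\ \Rightarrow\ \begin{cases}G,&\lambda>1/2,\\ G+\Psi b,&\lambda=1/2,\\ \Psi b,&\lambda<1/2.\end{cases}$$

*Here $G\sim\mathcal N(0,\frac12H^{-1})$. The random linear map $\Psi:E_\lambda\to\mathbb R^d$ is almost surely injective and independent of $G$, and its law depends only on $H$.*

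*For $\lambda\le1/2$, the vector $b=\lim_jj^\lambda(m_j^\infty-\theta_{ML})$ exists and lies in $E_\lambda$. It is nonzero for a nonempty open set of priors. If the likelihood is Gaussian, then for each $C_0$ it is nonzero for all $m_0$ outside a proper affine subspace.*

If $\theta$ is drawn from the posterior proportional to $p_0\ell^{2N}$, Laplace's method gives $\sqrt N(\theta-\theta_{ML})\Rightarrow G$. So for $\lambda>1/2$, infinitely many passes with $N$ particles are worth $2N$ clones.

The analogy between population size and inverse temperature is familiar in population genetics (Sella and Hirsh 2005). A transition at $1/2$ is classical for stochastic approximation with prescribed steps $1/j$ (Chung 1954). Here the steps are random and summable, and the transition concerns where the algorithm stops.

For the proof, put $Y^N(t)=N^\alpha m_{\lfloor tN\rfloor}$ and $\Gamma^N(t)=NC_{\lfloor tN\rfloor}$, and set $b=0$ if $\lambda>1/2$. We need two lemmas, both under (A1) and (A2).

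**Lemma 2** *If $r_j=|m_j|+\sqrt{s_j}$ is sufficiently small, then*

$$a_j=m_j-C_j(Hm_j+e_j),\quad|e_j|\le Kr_j^2,\qquad S_j=C_j-C_j\big(H+O(r_j)\big)C_j.$$

*As $s_j\to0$, each moment of $C_j^{-1/2}(\theta-a_j)$ under $q_j$ converges uniformly to the corresponding standard Gaussian moment.*

**Lemma 3** *The assertions about $b$ in Theorem 3 hold. For every $\eta>0$,*

$$\lim_{t\downarrow0}\limsup_{N\to\infty}\mathbb P\big(|t^\lambda Y^N(t)-b|+\|t\Gamma^N(t)-I\|>\eta\big)=0.$$

*Proof of Theorem 3* Put $\kappa=1$ if $\lambda\ge1/2$, and $\kappa=0$ otherwise. Consider the one-pass increments of $(Y^N,\Gamma^N)$. By Lemma 2, the following hold uniformly on compact subsets of $\mathbb R^d\times(0,\infty)^d$:

$$N\,\mathbb E_j\Delta Y\to-\Gamma HY,\qquad N\,\mathbb E_j\Delta\Gamma_i\to-\Gamma_i-\Gamma_i^2,$$

$$N\operatorname{Cov}_j(\Delta Y)\to\kappa\Gamma,\qquad N\operatorname{Cov}_j(\Delta\Gamma_i,\Delta\Gamma_k)\to2\Gamma_i^2\delta_{ik},\qquad N\operatorname{Cov}_j(\Delta Y,\Delta\Gamma_i)\to0.$$

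The last two limits use the Gaussian values $\operatorname{Cov}(z_i^2,z_k^2)=2\delta_{ik}$ and $\mathbb Ez_kz_i^2=0$. The fourth moments of the increments are $O(N^{-2})$.

These are the coefficients of

$$d\Gamma_i=-(\Gamma_i+\Gamma_i^2)\,dt+\sqrt2\,\Gamma_i\,dZ_i,\qquad dY=-\Gamma HY\,dt+\kappa\Gamma^{1/2}dB,\tag{12}$$

where $Z$ and $B$ are independent standard Brownian motions. Put $X_i(t)=\exp(\sqrt2Z_i(t)-2t)$. Itô's formula gives $d(X_i/\Gamma_i)=X_i\,dt$. Thus (12) has unique solutions, which never leave the state space.

The diffusion approximation theorem (Ethier and Kurtz 1986, Sect. 7.4), applied up to exit from compact sets, now shows that the chain converges to (12) whenever its initial state converges. By Lemma 3, the state at a small time lies in a compact set with probability close to one. Hence every subsequence has a further subsequence that converges on compact subsets of $(0,\infty)$ to a solution of (12). This solution satisfies $t^\lambda Y(t)\to b$ and $t\Gamma(t)\to I$ in probability as $t\downarrow0$. The second condition identifies

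$$\Gamma_i(t)=X_i(t)\Big/\int_0^tX_i(u)\,du.$$

Almost surely, then, $\Gamma_i(t)=1/t+O(t^{-3/4})$ near zero, $\Gamma_i(t)\to0$ at infinity, and $\int_1^\infty\Gamma_i<\infty$.

Let $\Phi(s,t)$ be the propagator of $\dot y=-\Gamma Hy$ from time $s$ to time $t$. The limit $\Phi(s)=\Phi(s,\infty)$ exists and is invertible. In the norm $|y|_H=(y^\top Hy)^{1/2}$, the flow contracts at rate at least $\lambda\min_i\Gamma_i$. Hence $\|\Phi(s,t)\|=O((s/t)^\lambda)$ for $s\le t\le1$, with a random constant. For $v\in E_\lambda$,

$$\frac{\partial}{\partial s}\big[s^{-\lambda}\Phi(s,t)v\big]=\lambda s^{-\lambda}\Phi(s,t)\big(\Gamma(s)-I/s\big)v=O\big(t^{-\lambda}s^{-3/4}|v|\big).$$

As $s\downarrow0$, the bracket therefore converges to $t^{-\lambda}(v+O(t^{1/4}|v|))$. This is an injective function of $v$ when $t$ is small. Multiplying by $\Phi(t)$ shows that

$$\Psi v=\lim_{s\downarrow0}s^{-\lambda}\Phi(s)v$$

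exists and is injective.

Variation of constants gives

$$Y(\infty)=\Phi(s)Y(s)+\kappa\int_s^\infty\Phi(u)\Gamma(u)^{1/2}dB(u),$$

where the integral is taken conditionally on $Z$. The first term tends to $\Psi b$ in probability as $s\downarrow0$. Since $\Phi'=\Phi\Gamma H$, the integral is conditionally Gaussian with covariance

$$\int_s^\infty\Phi\Gamma\Phi^\top du=\tfrac12\big(H^{-1}-\Phi(s)H^{-1}\Phi(s)^\top\big)\ \longrightarrow\ \tfrac12H^{-1}.$$

This limit does not depend on $Z$. So $Y(\infty)=\Psi b+\kappa G$, with $G$ independent of $\Psi$.

It remains to exchange the limits in $t$ and $N$. Let $n=\lfloor tN\rfloor$. By (3), $\mathbb E_n\Lambda_n\le Ns_n$. Moreover $Ns_n\Rightarrow\operatorname{tr}\Gamma(t)$, which tends to zero as $t\to\infty$, and $N^\alpha m_n\Rightarrow Y(t)$, which converges. By (8) and (9), $N^\alpha|\theta_\infty-m_n|\to0$ in probability when first $N\to\infty$ and then $t\to\infty$. Hence $N^\alpha\theta_\infty\Rightarrow Y(\infty)$, and this law is the same for every subsequence. □

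## 4 Examples

### 4.1 Gaussian model

Take $d=1$ and $f(\theta)=\theta^2/2$. Then $h_j=1$ in (6), and $a_j=m_j/(1+c_j)$. The product of the factors $1+c_j$ telescopes, so

$$\mathbb E[m_J\mid W_0,W_1,\dots]=\frac{m_0}{1+c_0\sum_{j<J}\Pi_j}.$$

The posterior mean with $k$ clones is $m_0/(1+c_0k)$. Thus $J$ passes remove as much prior bias as $\sum_{j<J}\Pi_j$ clones.

Suppose that these passes use $n$ particles in total. The Cauchy–Schwarz inequality gives $\sum_{k<j}1/N_k\ge j^2/n$, so

$$\mathbb E\sum_{j<J}\Pi_j\le\sum_{j\ge0}e^{-j^2/n}\le1+\sqrt n.$$

By Jensen's inequality, matching the bias of $k$ clones when $m_0\neq0$ takes at least $(k-1)^2$ particles, for every schedule. Each pass is cheap, but the total cost is at least quadratic in the number of clones replaced.

### 4.2 Logistic regression

For logistic regression, $\nabla^2f=\sum_n\pi_n(1-\pi_n)x_nx_n^\top$, where the $\pi_n$ are the fitted probabilities. Both assumptions hold whenever the design has full column rank and the MLE exists. Corollary 1 then applies for any number of covariates.

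We always have $\lambda\le1-\max_{i\ne k}|H_{ik}|$. A single normalized entry larger than $1/2$ in absolute value therefore puts the model in the slow regime of Theorem 3. With two parameters and $|H_{12}|=0.9$, the error for $b\ne0$ has order $N^{-0.1}$. Asymptotically, halving it takes $1024$ times as many particles.

## 5 Conclusion

For product Gaussian fits to independent particles and likelihoods satisfying (A1), moment-matching MBE converges to a fixed point. Whether this is the MLE depends only on the sample sizes, and the critical linear schedule is $2j$. With a fixed large sample and (A2), the prior disappears from the leading error term when $\lambda>1/2$. When $\lambda\le1/2$, it remains there for an open set of priors.

The results do not cover correlated MCMC output, non-Gaussian or full-covariance fits, variance boosting, or likelihoods that are not log-concave. In particular, they make no claim about the Schaefer model experiments of Lei et al (2023).

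## Appendix A. Proof of Lemma 2

We drop the index $j$. By (4), $|a-m|\le Ksr$. Taylor expansion under $q$ then gives

$$g=Ha+O(|a|^2+s)=Hm+O(r^2).$$

Differentiate $m\mapsto F(\mathcal N(m,C))$ twice, first through the Gaussian density and then through $f(m+C^{1/2}z)$. Equating the results gives

$$C^{-1}-C^{-1}SC^{-1}=\mathbb E_q\nabla^2f-\operatorname{Cov}_q(\nabla f)=H+O(r).$$

Finally, $z=C^{-1/2}(\theta-a)$ has density proportional to $\exp(-|z|^2/2-\langle v,z\rangle-w(z))$. Here $v=C^{1/2}(\nabla f(a)-g)$ has norm at most $Ls$, and $0\le w(z)\le Ls|z|^2/2$. Dominated convergence gives the assertion about moments. □

## Appendix B. Proof of Lemma 3

Fix a small $\delta>0$ and an integer $J\ge\delta^{-2}$. The constants $K$ below depend on neither. Call the state at pass $J$ *regular* if

$$|m_J|_H<\delta\quad\text{and}\quad|1/(Jc_{J,i})-1|<\delta\ \text{ for all }i.$$

In Steps 1–3 we condition on a regular state. We take $J\le j\le\delta^4N$, with $N$ large or infinite, and put

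$$\beta_j=\delta(J/j)^{\lambda/4},\qquad\rho_j=\beta_j+(j/N)^{1/4}.$$

Then $j^{-1/2}\le\beta_j$, $N^{-2/5}\le\delta\beta_j$, and $\sum_{k=n}^j\rho_k/k\le K(\beta_n+(j/N)^{1/4})$.

**Step 1: the variances stay close to $1/j$.** Define

$$R_{j,i}=\prod_{k=J}^{j-1}V_{k,i},\qquad M_j^*=\sum_{k=J}^{j-1}\varepsilon_k\mathbf 1\{s_k\le2d/k\}.$$

Let $\tau$ be the first $j$ at which $\max_i|R_{j,i}-1|>(j/N)^{1/4}$ or $|M_j^*|>N^{-2/5}$. For $N=\infty$ we have $\tau=\infty$.

By (2), $R_{j,i}/(1-1/N)^{j-J}$ is a martingale with variance at most $Kj/N$. Also $\mathbb E|M_j^*|^2\le K(\log N)/N$. Apply Doob's inequality to the former on dyadic blocks, and to $M^*$ directly. This gives

$$\limsup_{N\to\infty}\mathbb P(\tau\le tN)\le K\sqrt t\qquad(0<t\le\delta^4).\tag{13}$$

Put $x_j=m_j-M_j^*$. We prove by induction that $|x_j|_H\le\beta_j$ and $1/(2j)\le c_{j,i}\le2/j$ for $j<\tau$. Suppose that this holds up to $j$, and that $j+1<\tau$. Then $r_k\le K\beta_k$ for $J\le k\le j$. By Lemma 2,

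$$x_{j+1}=(I-C_jH)x_j-C_j(e_j+HM_j^*).$$

For small $\delta$ it follows that

$$|x_{j+1}|_H\le\Big(1-\frac\lambda{2j}+\frac{K\delta}j\Big)\beta_j\le\beta_{j+1}.$$

Lemma 2 also gives $1/S_{k,ii}=1/c_{k,i}+1+O(r_k)$. Hence

$$\frac{R_{j+1,i}}{c_{j+1,i}}=\frac1{c_{J,i}}+\sum_{k=J}^jR_{k,i}\big(1+O(\beta_k)\big)=(j+1)\big(1+O(\rho_{j+1})\big).$$

Since $\rho_{j+1}\le2\delta$, the induction closes. We have shown that

$$|m_j|+\|jC_j-I\|\le K\rho_j\qquad(j<\tau).\tag{14}$$

**Step 2: the means.** For $j<\tau$, Lemma 2 and (14) give

$$m_{j+1}=(I-H/j)m_j+\zeta_j+\varepsilon_j,\qquad|\zeta_j|\le K\Big(\frac{\rho_j|m_j|}j+\frac1{j^2}\Big),\qquad\mathbb E_j|\varepsilon_j|^2\le\frac K{jN},\tag{15}$$

where $\zeta_j$ is determined by earlier passes. Let $u_j=\mathbb E[|m_j|^2;\tau>j]$. Using $2|m_j|j^{-2}\le j^{-3/2}|m_j|^2+j^{-5/2}$, we get

$$u_{j+1}\le\Big(1-\frac{2\lambda}j+\frac{K\rho_j}j\Big)u_j+Kj^{-5/2}+\frac K{jN}.$$

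Iterating, with $\lambda'=\min(\lambda,2/3)$, gives

$$u_j\le K\big(\delta^2(J/j)^{2\lambda'}+1/N\big).\tag{16}$$

Suppose now that $\lambda\le1/2$. Put $A_{n,j}=\prod_{k=n}^{j-1}(I-H/k)$, so that $\|A_{n,j}\|\le(n/j)^\lambda$. Solve (15) starting from $n\ge J$, and bound the martingale part in $L^2$. By (16),

$$\begin{aligned}\mathbb E\big[j^\lambda|m_j-A_{n,j}m_n|;\tau>j\big]&\le K\sum_{k=n}^{j-1}k^\lambda\Big(\frac{\rho_k\sqrt{u_k}}k+\frac1{k^2}\Big)+K\frac{j^\lambda}{\sqrt N}\\&\le KJ^\lambda\big(\delta\beta_n+(j/N)^{1/4}\big).\end{aligned}\tag{17}$$

**Step 3: the vector $b$.** Take $N=\infty$ and $\lambda\le1/2$, and let $P$ be the orthogonal projection onto $E_\lambda$. As $j\to\infty$, $j^\lambda A_{n,j}\to\gamma_nP$ for a number $\gamma_n\ge n^\lambda/2$. Letting $n\to\infty$ in (17) shows that $j^\lambda m_j$ is Cauchy, with limit $b\in E_\lambda$. Taking $n=J$ gives

$$|b-\gamma_JPm_J|\le K\delta^2J^\lambda.$$

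For small $\delta$, therefore, $b\ne0$ for every regular state with $|Pm_J|>\delta/2$. These states form a nonempty open set. Each can be used as a prior, since shifting the index by $J$ does not change $b$.

From any prior, the exact iteration has $m_j\to0$ and $C_j\to0$. Lemma 2 gives $1/c_{j+1,i}-1/c_{j,i}\to1$, so the state is regular for all large $J$. Thus $b$ exists for every prior.

For a Gaussian likelihood, $C_j$ does not depend on $m_0$, and $m_J$ is an invertible linear function of $m_0$. So $b$ is a nonzero linear function of $m_0$.

**Step 4: conclusion.** For any $\lambda$, choose $J$ so that the exact iteration is regular at $J$. For each fixed $n$, (2) and continuity of the update show that $(m_n,C_n)$ converges in probability to its exact counterpart as $N\to\infty$. The state at $J$ is thus regular with probability tending to one.

Take $j=\lfloor tN\rfloor$. The assertion about $\Gamma^N$ follows from (13) and (14).

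If $\lambda>1/2$, then (16) gives $\limsup_NNu_j\le K$. The assertion about $t^\lambda Y^N(t)$ follows from (13) and Markov's inequality.

If $\lambda\le1/2$, then

$$|j^\lambda m_j-b|\le j^\lambda|m_j-A_{n,j}m_n|+n^\lambda|m_n-m_n^\infty|+j^\lambda|A_{n,j}m_n^\infty-m_j^\infty|+|j^\lambda m_j^\infty-b|.$$

Apply (17) to the first and third terms. Let $N\to\infty$ and then $n\to\infty$. This gives

$$\limsup_{N\to\infty}\mathbb P\big(|t^\lambda Y^N(t)-b|>\eta\big)\le K\sqrt t+KJ^\lambda t^{1/4}/\eta,$$

which tends to zero with $t$. □
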